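# Chaotic Dynamics: Polynomial-time Approximate Planning for Expanding and Hyperbolic Continuous-state POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for continuous-state POMDP planning usually need noisy transitions or α-functions that vary slowly with the state. Chaotic systems can lack both. We prove that two standard classes of them are nevertheless tractable. One consists of piecewise expanding interval maps with sensors and initial density of bounded variation. The other consists of smooth torus maps with common hyperbolic cones and smooth sensors, rewards and initial density. For a time-independent model with finitely many actions and observations, an ε-optimal policy for horizon $H$ can be computed from sampled episodes in time polynomial in $H$ and $1/\epsilon$. The degree depends on constants of the system and can be large. No noise, observability or filter stability is assumed. Both results follow from a general theorem that needs a covering number at only one fixed radius. In contrast, planning is NP-hard for smooth torus maps close to the identity, although their α-functions are Lipschitz.

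**Keywords:** POMDP; Continuous-state Space; Chaotic Dynamics; Covering Number; Complexity Theory

## 1. INTRODUCTION

Approximate POMDP planning is polynomial in the covering number of the reachable beliefs [9], or of those that survive heuristic pruning [19]. Zhang and Liu [20] carried this analysis to continuous states. Following Brechtel et al. [3], they use a partition on whose cells the optimal α-functions are nearly constant, and they expect one to be available because nearby states behave alike. Their bound presupposes the partition and exact beliefs, and it does not say when the covering number is small. Finite covering dimension still appears as a hypothesis in recent work [18].

In a chaotic system, nearby states do not behave alike. Under $s\mapsto 2s \bmod 1$ with reward $(1+\cos 2\pi s)/2$, the $H$-step returns from $0$ and $2^{-H}$ differ by at least $1$. Such systems look like the hardest ones for a planner. We show that uniform expansion or hyperbolicity instead gives a fully polynomial approximation scheme, for fixed finite action and observation sets and regular data (Theorem 2). The planner sees neither the states nor the model. We also show that Lipschitz α-functions alone do not give such a scheme unless NP ⊆ BPP (Theorem 3).

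We know of no earlier polynomial-time guarantee for either class. Finite-window methods rely on filter stability [10, 11], and the guarantees for particle tree search are exponential in the depth [13]. For finite POMDPs with informative sensors, quasipolynomial algorithms are known [5, 6]. The closest work proves filter stability for uncontrolled chaotic signals under regularity conditions on the likelihoods [4, 16]. Rudd-Jones et al. [17] observe that distributions can be more regular than trajectories in chaotic reinforcement learning.

Our regularity estimates extend those of Lasota and Yorke [12], and the anisotropic norms of [2, 8], to adaptive actions and observations. Lemma 1 adapts Mañé's argument for the dimension of attractors [15]. The algorithm uses Monte Carlo backups of policy graphs [1] and farthest-point clustering [7]. Representing beliefs linearly through a few experiments is an idea from predictive state representations [14]. The key additional step is Lemma 2, which shows that histories of logarithmic length suffice for this, with no observability assumption.

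## 2. DEFINITIONS

We consider a time-independent POMDP $(S,A,Z,T,R,\Omega)$ with initial belief $b_0$ and finite $A$ and $Z$. At step $t$ the agent takes $a_t$, earns $R_{a_t}(s_t)\in[0,1]$, moves to $s_{t+1}\sim T(\cdot|s_t,a_t)$ and observes a sample of $\Omega(\cdot|s_{t+1},a_t)$. A policy maps action–observation histories to actions. Its value is $\mathbf E\sum_{t<H}\gamma^tR_{a_t}(s_t)$, where $\gamma\in(0,1]$, and $V^*$ is the optimal value. For $\gamma<1$, the infinite-horizon problem reduces to $H=O\big(\frac1{1-\gamma}\log\frac{2}{\epsilon(1-\gamma)}\big)$.

The planner can only run episodes of at most $H$ steps from $b_0$, in which it sees observations and rewards. Each step and each arithmetic operation has unit cost.

A *word* is a finite sequence of pairs $(a,z)$. Let $T_{az}(s,ds')=T(ds'|s,a)\Omega(z|s',a)$, and let $T_w$ be the product of these kernels along a word $w$. We write $xT_w$ for its action on a signed measure, $T_wg$ for its action on a function, and $x\cdot g=\int g\,dx$. Thus $x_h=b_0T_h$ is the unnormalized belief after history $h$.

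A *plan* $\sigma=(a,(\sigma_z)_{z\in Z})$ takes action $a$ and follows $\sigma_z$ after observing $z$. Its α-function is
$$\alpha_\sigma=R_a+\gamma\sum_zT_{az}\alpha_{\sigma_z},$$
and the empty plan has $\alpha=0$. Plans are stored as graphs that share subplans.

We identify a deterministic $n$-step policy $\pi$ with the $|Z|^n$ words consistent with it. For $F\ge0$, put
$$\sum\nolimits^*_{|w|=n}F(w)=\max_\pi\sum_{w\in\pi}F(w).$$
This operation is monotone and subadditive, and $\sum^*_{uv}=\sum^*_u\sum^*_v$.

**Definition 1.** *Let $K\ge1$. A POMDP is $(K,\ell,k)$-compact if there is a linear space $X$ of finite signed measures, containing $b_0$ and invariant under every $T_{az}$, with a seminorm $\|\cdot\|$ that satisfies the following. Writing $\|x\|_{(n)}=\sum^*_{|w|=n}\|xT_w\|$,*

1. *$\|b_0\|\le1$, and $|x\cdot R_a|\le K\|x\|$ for all $x$ and $a$;*
2. *$\|x\|_{(n)}\le K\|x\|$ for all $x$ and $n$;*
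3. *the unit ball of $X$ can be divided into at most $k$ cells of $\|\cdot\|_{(\ell)}$-diameter at most $1/8$.*

Here $k$ is a covering number at one fixed radius, measured $\ell$ steps ahead. It involves neither $H$ nor $\epsilon$, and the planner will not need to know the seminorm. Conditions 2 and 3 are unaffected by rescaling the seminorm.

**Definition 2.** *A POMDP on $S=[0,1]$ is expanding if the following hold. Each action applies a deterministic map $f_a$ with finitely many branches. Each branch is $C^2$ on a closed interval and has $|f_a'|\ge\lambda>1$. The functions $\Omega(z|\cdot,a)$ and the density of $b_0$ have bounded variation, and the rewards are measurable.*

Noiseless threshold sensors are allowed. The class also contains a copy of every finite POMDP: represent each state by an interval, and each transition by two affine branches onto the target interval. So it implies neither filter stability nor observability.

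**Definition 3.** *Fix a splitting $\mathbb R^d=E^u\oplus E^s$ into Euclidean spaces, with $E^u\ne\{0\}$ and coordinates $(\xi,\eta)$. A POMDP on $S=\mathbb R^d/\mathbb Z^d$ is $(\lambda,M)$-hyperbolic, where $\lambda>1$, if the following hold.*

1. *The next state is $f_a(s)+v$, where $v$ is independent noise whose law may depend on $a$ and is arbitrary. In particular, $v=0$ is allowed.*
2. *The lift $F=(F^u,F^s)$ of each $f_a$ is $C^3$ and satisfies everywhere*
$$\|(\partial_\xi F^u)^{-1}\|^{-1}-\|\partial_\eta F^u\|\ge\lambda,\qquad \|\partial_\xi F^s\|+\|\partial_\eta F^s\|\le\lambda,\qquad \|\partial_\eta F^s\|+\|\partial_\eta F^u\|\le\lambda^{-1}.$$
3. *$M$ bounds the first three derivatives of $F$, the $C^2$ norms of the $\Omega(z|\cdot,a)$, and the $C^1$ norms of the rewards and of the density of $b_0$.*

Examples are the cat map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ with translations as controls, and its smooth $C^1$-small nonlinear perturbations. The likelihoods may vanish.

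## 3. COMPLEXITY RESULTS

### 3.1 Planning from one covering number

Throughout this subsection the POMDP is $(K,\ell,k)$-compact. By conditions 1 and 2, every plan of at most $H$ steps satisfies
$$|x\cdot\alpha_\sigma|\le K^2H\|x\|.\tag{1}$$
The first lemma says that few plans can be told apart through a given word.

**Lemma 1.** *For each word $w$ of length $j\ell$, the plans of at most $H$ steps can be divided into at most $\lceil4K\rceil^{kj}$ classes with the following property. There are functions $p_w:X\to[0,\infty)$ such that*
$$|xT_w\cdot(\alpha_\sigma-\alpha_{\sigma'})|\le p_w(x)$$
*whenever $\sigma$ and $\sigma'$ share a class for $w$, and*
$$\sum\nolimits^*_{|w|=j\ell}p_w(x)\le 2K^2H\,2^{-j}\|x\|.$$

*Proof.* For $j=0$, use one class and (1). Now let $w=ew'$ with $|e|=\ell$, and fix a point $v_i$ in each cell. Within a class for $w'$, the numbers $v_iT_w\cdot\alpha_\sigma$ lie in an interval of length $p_{w'}(v_iT_e)$. Cut this interval into $\lceil4K\rceil$ equal parts, for each $i$, and refine the class accordingly.

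By condition 3, every $x$ can be written as $x=\|x\|v_i+y$ with $\|y\|_{(\ell)}\le\|x\|/8$, where $i$ and $y$ depend only on $x$. (If $\|x\|=0$, take $y=x$.) We may therefore set
$$p_w(x)=\frac{\|x\|}{4K}\,p_{w'}(v_iT_e)+p_{w'}(yT_e).$$
Apply $\sum^*_e\sum^*_{w'}$. Since $\|v_i\|_{(\ell)}\le K$, the bound for $j-1$ is multiplied by at most $\frac14+\frac18<\frac12$. ∎

The second lemma says that, on average under any policy, beliefs after long histories are close to linear combinations of beliefs after short ones.

**Lemma 2.** *For $\delta\in(0,1]$ there are explicit $B\ge1$ and $L\ge1$ with*
$$\log B,\ L=O\big(k\ell\log(2|Z|)\log(2KH/\delta)\big)$$
*such that every word $h$ of length at most $H$ has a decomposition $x_h=\sum_{|u|\le L}c_{h,u}x_u+d_h$. For every $t\le H$,*
$$\sum\nolimits^*_{|h|=t}\sum_u|c_{h,u}|\le B,\qquad \sum\nolimits^*_{|h|=t}\|d_h\|\le\delta.$$

*Proof.* On the span of the $x_u$, define the seminorm
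$$\operatorname{cost}(x)=\inf\Big\{\sum_u2^{|u|}|c_u|:\ x=\sum_uc_ux_u\Big\},$$
where the sums are finite. Outside the span the cost is infinite. Put
$$W=(2|Z|)^\ell,\qquad G=16W,\qquad r=\lceil\log_4(2K^3H/\delta)\rceil,\qquad D=G^{r+1}.$$
Since $\operatorname{cost}(xT_w)\le2^{|w|}\operatorname{cost}(x)$, we have $\sum^*_{|e|=n}\operatorname{cost}(xT_e)\le W\operatorname{cost}(x)$ for $n\le\ell$.

*A range of costs in which no new cell appears.* Let $I_i$ be the set of cells that contain a vector of cost at most $D^i$. These sets increase with $i$, and $I_0$ contains the cell of $b_0$. Hence $I_i=I_{i+1}$ for some $i\le k-1$. Put $B_0=D^i$ and
$$n_j(x)=\|x\|+\frac{\operatorname{cost}(x)}{B_0G^{j+1}}.$$

Let $0\le j\le r$ and $s=n_j(x)<\infty$. If $s>0$, then $x/s$ lies in the unit ball and has cost at most $D^{i+1}$. Its cell therefore contains a vector of cost at most $B_0$. Multiplying that vector by $s$ gives $x'$ with
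$$\operatorname{cost}(x')\le sB_0,\qquad \|x-x'\|_{(\ell)}\le s/8.$$
If $s=0$, take $x'=0$. It follows that
$$\sum\nolimits^*_{|e|=\ell}n_{j+1}\big((x-x')T_e\big)\le\frac s8+\frac{2Ws}G=\frac s4,\qquad \sum\nolimits^*_{|e|=\ell}\frac{\operatorname{cost}(x'T_e)}{B_0G}\le\frac s{16}.\tag{2}$$

*The decomposition.* For $|h|$ a multiple of $\ell$, we construct $x_h=\sum_{j=0}^ry_{j,h}+d_h$. At the empty word, $y_0=b_0$ and all other terms are zero. Let $y'_{j,h}$ be the vector $x'$ obtained from $y_{j,h}$ at level $j$. For $|e|=\ell$, set
$$y_{0,he}=\sum_{j=0}^r y'_{j,h}T_e,\qquad y_{j+1,he}=(y_{j,h}-y'_{j,h})T_e\quad(j<r),$$
$$d_{he}=d_hT_e+(y_{r,h}-y'_{r,h})T_e.$$

We claim that, at every such length up to $H$,
$$\sum\nolimits^*_hn_j(y_{j,h})\le4K\cdot4^{-j},\qquad \sum\nolimits^*_h\|d_h\|\le\frac\delta{2K}.\tag{3}$$
This holds at length zero. In the induction step, the bound for $j\ge1$ follows from (2).

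The term $d_h$ is a sum of at most $H$ contributions. Each has $\sum^*$-norm at most $K4^{-r}$ when created, and later grows by a factor of at most $K$ by condition 2. The total is at most $HK^24^{-r}\le\delta/(2K)$.

For $j=0$, use the identity $y_{0,h}=x_h-\sum_{j\ge1}y_{j,h}-d_h$. It gives $\sum^*\|y_{0,h}\|\le K+4K/3+1$. By (2), the cost part of $n_0$ adds at most $\frac1{16}\cdot\frac{16K}3=K/3$. The sum is at most $4K$, which proves (3).

*Truncation.* By (3), $y_h=\sum_jy_{j,h}$ satisfies $\sum^*\operatorname{cost}(y_h)\le6KD^k$. For the remaining lengths, multiply the decomposition by $T_v$ with $|v|<\ell$. At every length up to $H$ we then have
$$\sum\nolimits^*\operatorname{cost}(y_h)\le6KWD^k,\qquad \sum\nolimits^*\|d_h\|\le\delta/2.$$
Put $B=7KWD^k$, and choose representations of the $y_h$ with $\sum^*_h\sum_u2^{|u|}|c_{h,u}|\le B$. Move the terms with $|u|>L=\lceil\log_2(2KB/\delta)\rceil$ into $d_h$. Since $\|x_u\|\le K$, this adds at most $K2^{-L}B\le\delta/2$. ∎

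Together the two lemmas let a planner discard almost all plans after running only short prefix experiments.

**Theorem 1.** *There is an algorithm that is given $K,\ell,k,H,\gamma$, numbers $\epsilon,p\in(0,1]$, and episodes from a $(K,\ell,k)$-compact POMDP. With probability at least $1-p$, it returns a plan of value at least $V^*-\epsilon$. Its running time is at most $(2H/\epsilon)^c\log(2/p)$, where $c$ is bounded by a polynomial in $\log K,\ \ell,\ k,\ \log|A|$ and $|Z|$.*

*Proof.* Set $\delta=\epsilon/(6K^3H^2)$, take $B$ and $L$ from Lemma 2, and let $U$ be the set of words of length at most $L$. Put
$$j=\lceil\log_2(B|U|/\delta)\rceil,\qquad m=j\ell,\qquad N=\lceil4K\rceil^{kj},\qquad \zeta=\frac{\epsilon}{12HB|Z|^{L+m}}.$$

To estimate $x_v\cdot\alpha_\sigma$, play the actions of $v$ and then follow $\sigma$. Record the discounted return of $\sigma$ if the first $|v|$ observations match $v$, and record zero otherwise. This is an unbiased estimate in $[0,H]$. We average enough fresh episodes that, with probability at least $1-p$, every estimate below has error at most $\zeta$. Assume that this event occurs.

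*The algorithm.* Let $\Gamma_H$ contain the empty plan. For $t=H-1,\dots,0$, let $C_t$ consist of all plans $(a,(\sigma_z)_z)$ with every $\sigma_z\in\Gamma_{t+1}$. Select $\Gamma_t\subseteq C_t$ as follows.

- If $t<L+m$, keep, for each word $h$ of length $t$, a plan with the largest estimate of $x_h\cdot\alpha_\sigma$.
- Otherwise, for each word $w$ of length $m$, estimate the vectors $(x_{uw}\cdot\alpha_\sigma)_{u\in U}$ for $\sigma\in C_t$. Keep $N$ plans, or all if there are fewer, by repeatedly choosing one whose vector is farthest in the maximum norm from those already chosen for $w$.

Return the single plan in $\Gamma_0$.

Every episode has at most $H$ steps. Moreover $|\Gamma_t|\le(|A||Z|)^{L+m}N$ and $|C_t|\le|A||\Gamma_{t+1}|^{|Z|}$. Hoeffding's inequality, a union bound and the estimates for $B$ and $L$ give the stated running time.

*The loss at one step.* For $|h|=t$, let
$$\Delta(h)=\max_{\sigma\in C_t}x_h\cdot\alpha_\sigma-\max_{\sigma\in\Gamma_t}x_h\cdot\alpha_\sigma.$$
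If $t<L+m$, then $\sum^*\Delta(h)\le2\zeta|Z|^t\le\epsilon/H$.

Otherwise write $h=h'w$ with $|w|=m$, and put $D_w=\sum_{u\in U}p_w(x_u)$. Two plans in the same class of Lemma 1 have estimated vectors within $D_w+2\zeta$. Every candidate is therefore within that distance of a plan kept for $w$. If one were not, it and the $N$ kept plans would be pairwise farther apart, although there are only $N$ classes. The corresponding true vectors are within $D_w+4\zeta$.

Apply this to the best candidate at $x_h$, and expand $x_{h'}$ by Lemma 2. Using (1),
$$\Delta(h)\le(D_w+4\zeta)\sum_u|c_{h',u}|+2K^2H\|d_{h'}T_w\|.$$
Lemmas 1 and 2 now give
$$\sum\nolimits^*_{|h|=t}\Delta(h)\le B\big(2K^3H|U|2^{-j}+4\zeta|Z|^m\big)+2K^3H\delta\le\epsilon/H.$$

*The total loss.* Let $\hat V_t(x)=\max_{\sigma\in\Gamma_t}x\cdot\alpha_\sigma$. By the definition of $C_t$, every action $a$ satisfies
$$\hat V_t(x_h)+\Delta(h)\ge x_h\cdot R_a+\gamma\sum_z\hat V_{t+1}(x_{haz}).$$
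Take $a$ from an optimal deterministic policy. Multiply by $\gamma^t$ and sum over its histories of all lengths $t<H$. The sum telescopes to $\hat V_0(b_0)\ge V^*-\epsilon$. ∎

### 3.2 Chaotic dynamics

We now construct the seminorms. In both classes, expansion smooths the beliefs faster than observations can roughen them.

**Lemma 3.** *Every expanding POMDP is $(K,\ell,k)$-compact for some $K,\ell,k$.*

*Proof.* Let $X$ consist of the signed densities of bounded variation, with $\|\rho\|=\operatorname{var}\rho+\|\rho\|_{L^1}$. Here $\operatorname{var}\rho$ is the total mass of $|d\rho|$ on $(0,1)$. Condition 1 holds after rescaling.

We use the Lasota–Yorke inequality [12]. If $f$ has finitely many $C^2$ branches as in Definition 2, with $|f'|\ge\Lambda$, then the pushforward density satisfies
$$\operatorname{var}(f_*\rho)\le2\Lambda^{-1}\operatorname{var}\rho+C_f\|\rho\|_{L^1}.$$

Fix an $n$-step policy $\pi$. For $w\in\pi$, let $f_w$ be the composition of the maps along $w$. Let $\Omega_w(s)$ be the probability of the observations of $w$ when its actions are played from $s$. Then $\rho T_w=(f_w)_*(\Omega_w\rho)$ and $|f_w'|\ge\lambda^n$. The $\Omega_w$ are nonnegative, have bounded variation and sum to one.

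The finite measure $\mu=\sum_{w\in\pi}|d\Omega_w|$ therefore has no atom heavier than $2$. By compactness, $(0,1)$ can be cut into $q$ equal intervals $I$ with $\mu(I)\le3$. On each of them, the one-sided limits $\rho^\pm$ are bounded in absolute value by $|d\rho|(I)+q\int_I|\rho|$. The product rule $d(\Omega_w\rho)=\Omega_w^+d\rho+\rho^-d\Omega_w$ gives
$$\sum_{w\in\pi}\operatorname{var}(\Omega_w\rho)\le\operatorname{var}\rho+\int|\rho^-|\,d\mu\le4\operatorname{var}\rho+3q\|\rho\|_{L^1}.$$

There are finitely many $n$-step policies, so
$$\|\rho\|_{(n)}\le8\lambda^{-n}\|\rho\|+C_n\|\rho\|_{L^1}.$$
Choose $n$ with $8\lambda^{-n}\le1/2$. Since $\sum^*_w\|\rho T_w\|_{L^1}\le\|\rho\|_{L^1}$, iteration gives
$$\|\rho\|_{(in)}\le2^{-i}\|\rho\|+2C_n\|\rho\|_{L^1}.$$
Together with the bounds for fewer than $n$ steps, this proves condition 2.

By Helly's theorem, the unit ball can be divided into finitely many sets of $L^1$-diameter at most $1/(32C_n)$. Taking $\ell=5n$ proves condition 3. ∎

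In the hyperbolic case, beliefs become rough in the contracting direction and α-functions become rough in the expanding direction. The seminorm uses the fact that each stays regular where the other does not.

**Lemma 4.** *Every $(\lambda,M)$-hyperbolic POMDP is $(K,\ell,k)$-compact, with constants that depend only on the splitting, $\lambda$, $M$, $|A|$ and $|Z|$.*

*Proof.* Below, $C$ denotes constants that depend only on these quantities. In Steps 1–3 we fix the noise values. This replaces $F$ by a translate at each step, and no estimate depends on the translate.

*Step 1: graphs.* Let $\Phi$ be the set of $C^3$ maps $\phi:E^u\to E^s$ with
$$\|D\phi\|\le1,\qquad \|D^2\phi\|\le\kappa_2,\qquad \|D^3\phi\|\le\kappa_3.$$
This set is convex and is invariant under translations of graphs.

For $\phi\in\Phi$, put $\chi(\xi)=F^u(\xi,\phi(\xi))$. Definition 3 gives $\|(D\chi)^{-1}\|\le\lambda^{-1}$, so $\chi$ is a diffeomorphism by Hadamard's global inverse theorem. Thus $F$ maps the graph of $\phi$ onto the graph of the function $\hat\phi$ defined by
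$$\hat\phi(\chi(\xi))=F^s(\xi,\phi(\xi)).$$
Differentiating once gives $\|D\hat\phi\|\le1$. Hence the matrix function
$$J=\partial_\eta F^s-(D\hat\phi\circ\chi)\,\partial_\eta F^u,$$
evaluated on the graph of $\phi$, has $\|J\|\le\lambda^{-1}$.

Differentiating $i=2$ or $3$ times gives $D^i\hat\phi[D\chi,\dots,D\chi]=J\,D^i\phi$ plus terms that involve only derivatives of $F$ and lower derivatives of $\phi$ and $\hat\phi$. Choosing $\kappa_2$ large, and then $\kappa_3$, therefore ensures $\hat\phi\in\Phi$.

*Step 2: densities on graphs.* For $\psi$ in the Sobolev space $W^{i,1}(E^u)$, write $[\psi]_i=\sum_{i'\le i}\|D^{i'}\psi\|_{L^1}$. For periodic $g\in C^1$, define
$$\mathsf I[\phi,\psi](g)=\int g(\xi,\phi(\xi))\,\psi(\xi)\,d\xi,\qquad \mathsf D[\phi,\psi](g)=\int\partial_\eta g(\xi,\phi(\xi))\,\psi(\xi)\,d\xi.$$
The density $\psi$ is scalar in the first functional and $E^s$-valued in the second.

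Put $\chi_*\psi=(\psi/|\det D\chi|)\circ\chi^{-1}$ and $\Omega_z=\Omega(z|\cdot,a)$, so that $T_{az}g=(\Omega_zg)\circ F$. Then
$$\mathsf I[\phi,\psi]T_{az}=\mathsf I[\hat\phi,\Omega_z\chi_*\psi],$$
$$\mathsf D[\phi,\psi]T_{az}=\mathsf D[\hat\phi,\Omega_z\chi_*(J\psi)]+\mathsf I\big[\hat\phi,\ \partial_\eta\Omega_z\,\chi_*(J\psi)-\Omega_z\operatorname{div}\chi_*(\partial_\eta F^u\psi)\big].\tag{4}$$
Here $\Omega_z$ and its derivative are evaluated on the graph of $\hat\phi$. The first identity is a change of variables. For the second, put $h=\Omega_zg$ and $\tilde h(\xi)=h(\xi,\hat\phi(\xi))$. On the graph of $\phi$,
$$\partial_\eta(h\circ F)=(D\tilde h\circ\chi)\,\partial_\eta F^u+(\partial_\eta h\circ F)\,J.$$
Change variables and integrate the first term by parts.

Since $\Omega_z\ge0$ and $\sum_z\Omega_z=1$, the product and chain rules give, for $i=0,1,2$,
$$\sum_z\|D^i(\Omega_z\chi_*\psi)\|_{L^1}\le\lambda^{-i}\|D^i\psi\|_{L^1}+C[\psi]_{i-1},\tag{5}$$
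where $[\psi]_{-1}=0$. The same bound holds with $\lambda J\psi$ in place of $\psi$ on the left, because $\|\lambda J\|\le1$ and $J$ has two bounded derivatives.

Iterate along any $n$-step policy $\pi$. We obtain $\mathsf I[\phi,\psi]T_w=\mathsf I[\phi_w,\psi_w]$ with
$$\sum_{w\in\pi}[\psi_w]_1\le\lambda^{-n}[\psi]_1+C[\psi]_0,\qquad \sum_{w\in\pi}[\psi_w]_2\le C[\psi]_2.\tag{6}$$
Likewise $\mathsf D[\phi,\psi]T_w=\mathsf D[\phi_w,\psi'_w]+\mathsf I[\phi_w,\psi''_w]$ with
$$\sum_{w\in\pi}[\psi'_w]_2\le C\lambda^{-n}[\psi]_2,\qquad \sum_{w\in\pi}[\psi''_w]_1\le C[\psi]_2.\tag{7}$$
For the last bound, the $\mathsf I$-terms that (4) creates at step $t$ have total $[\cdot]_1$-norm at most $C\lambda^{-t}[\psi]_2$. They grow by at most a constant factor afterwards, by (6).

*Step 3: norms on test functions.* Taking suprema over $\phi\in\Phi$ and $\psi$, define
$$|g|_i=\sup_{[\psi]_i\le1}\mathsf I[\phi,\psi](g)\quad(i=1,2),\qquad |g|_*=\sup_{[\psi]_2\le1}\mathsf D[\phi,\psi](g),$$
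and $\mathcal N(g)=|g|_1+|g|_*$. For an $n$-step policy $\pi$ and $C^1$ functions $g_w$, let $g^\pi=\sum_{w\in\pi}T_wg_w$. Then
$$\begin{aligned}
|g^\pi|_1&\le C\max_w|g_w|_1,\\
|g^\pi|_*&\le C\lambda^{-n}\max_w|g_w|_*+C\max_w|g_w|_1,\\
|g^\pi|_1&\le C\lambda^{-n}\max_w|g_w|_1+C\lambda^n\max_w|g_w|_2.
\end{aligned}\tag{8}$$
The first two bounds follow from (6) and (7). For the third, let $[\psi]_1\le1$ and let $\psi^\circ$ be its mollification at scale $\lambda^{-n}$. Then
$$[\psi^\circ]_2\le C\lambda^n,\qquad [\psi-\psi^\circ]_0\le C\lambda^{-n},\qquad [\psi-\psi^\circ]_1\le2.$$
Apply (6) to each of the two parts.

Averaging over the noise preserves (8), by convexity. For a $2n$-step policy, apply the first two bounds to the first $n$ steps and all three to the last $n$. This gives
$$\mathcal N(g^\pi)\le C\lambda^{-n}\max_w\mathcal N(g_w)+C\lambda^n\max_w|g_w|_2.\tag{9}$$

*Step 4: the set $\mathcal G=\{g\in C^1:\mathcal N(g)\le1\}$ is totally bounded in $|\cdot|_2$.* Use a smooth partition of unity on $E^u$, and translate each piece by a lattice vector. At the cost of a factor $C$, the supremum defining $|g|_2$ may then be restricted to $\psi$ supported in a fixed ball $Y$ and $\phi$ with $|\phi(0)|\le C$.

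These $\psi$ are totally bounded in $[\cdot]_1$ by Rellich's theorem. These $\phi$ are totally bounded in $C^2(Y)$ by the Arzelà–Ascoli theorem. For two such pairs, with $\phi_t=\phi^\circ+t(\phi-\phi^\circ)\in\Phi$,
$$\mathsf I[\phi,\psi]-\mathsf I[\phi^\circ,\psi^\circ]=\mathsf I[\phi^\circ,\psi-\psi^\circ]+\int_0^1\mathsf D[\phi_t,\psi\,(\phi-\phi^\circ)]\,dt.$$
Its value on $g$ has modulus at most $\big([\psi-\psi^\circ]_1+C\|\phi-\phi^\circ\|_{C^2(Y)}\big)\mathcal N(g)$.

So for each $\tau>0$ there are finitely many functionals $\mathsf I_i$, bounded on $\mathcal G$, such that
$$|g|_2\le\tau\mathcal N(g)+C\max_i|\mathsf I_i(g)|$$
for all $g\in C^1$. This proves total boundedness.

*Step 5: the three conditions.* Let $\|x\|=\sup_{g\in\mathcal G}x\cdot g$, and let $X$ be the space of finite signed measures on which it is finite. Then
$$\|x\|_{(n)}=\sup_{g\in\mathcal G_n}x\cdot g,\qquad\text{where }\ \mathcal G_n=\{g^\pi:\ \pi\text{ has }n\text{ steps, all }g_w\in\mathcal G\}.$$
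By (8), $\mathcal G_n\subseteq C\mathcal G$. This gives the invariance of $X$ and condition 2.

Next, $\mathcal N(R_a)\le C$. Lift the density of $b_0$ to $\mathbb R^d$ using a compactly supported smooth function whose lattice translates sum to one. Slicing along constant $\eta$ gives $|b_0\cdot g|\le C|g|_1$. Hence condition 1 holds after rescaling.

Finally, take $\ell=2n$ with the first coefficient in (9) at most $1/100$. By Step 4, divide $\mathcal G$ into finitely many sets whose $|\cdot|_2$-diameter makes the second term at most $1/100$. Group the elements of $\mathcal G_\ell$ by their policy and by the sets that contain their $g_w$. By (9), each of these finitely many groups has $\mathcal N$-diameter at most $1/32$. Choose one function $G_i$ from each group.

The numbers $x\cdot G_i$ are bounded on the unit ball. So the ball can be divided into finitely many cells on which each of them varies by at most $1/16$. For $x$ and $x'$ in one cell,
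$$\|x-x'\|_{(\ell)}\le\tfrac1{16}+\tfrac2{32}=\tfrac18.$$
All the counts depend only on the stated quantities. ∎

Theorem 1 and Lemmas 3 and 4 prove the main result.

**Theorem 2.** *For every expanding or $(\lambda,M)$-hyperbolic POMDP there is a constant $c$ with the following property. For all $H\ge1$ and $\gamma,\epsilon,p\in(0,1]$, an $\epsilon$-optimal plan can be computed from episodes, with probability at least $1-p$, in time $(2H/\epsilon)^c\log(2/p)$. The algorithm needs to be told only the constants $K,\ell,k$ of the system. In the hyperbolic case, these constants and $c$ depend only on the splitting, $\lambda$, $M$, $|A|$ and $|Z|$, and not on the noise.*

### 3.3 Dynamics close to the identity

Smoothness alone does not give the uniform bound of Theorem 2.

**Theorem 3.** *There is a family of noise-free POMDPs on $\mathbb R^2/\mathbb Z^2$, with two actions, one observation and $\gamma=1$, such that:*

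1. *the maps tend to the identity in $C^3$, the rewards and initial densities are uniformly bounded in $C^1$, and all α-functions are uniformly Lipschitz;*
2. *finding an $\epsilon$-optimal plan is NP-hard, with $1/\epsilon$ polynomial in $H$;*
3. *if each map is followed by the cat map, all sufficiently large members become $(2,M)$-hyperbolic for one $M$.*

*Proof.* We reduce from MAX-CUT. Take a simple graph with vertices $0,\dots,n-1$ and a nonempty edge set $E$. Put $P=(n+1)|E|$, $\tau=P^{-4}$ and $H=n+1$. Cut the circle into $P$ equal intervals. Label them $(e,0),\dots,(e,n)$ consecutively for each $e\in E$.

Fix piecewise polynomial $C^3$ functions $\omega,\omega_0:\mathbb R\to[0,1]$. The first is supported in $(0,1)$ and equals one on $[1/3,2/3]$. The second is nonzero and supported in $[1/3,2/3]$. Define three functions on the circle, each zero except for the following rescaled copies:

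- $\beta$ is a copy of $\omega$ on each interval $(e,j)$ with $j$ an endpoint of $e$;
- $g_0$ is a copy of $\omega_0$ on each $(e,0)$;
- $g_1$ is a copy of $\omega$ on each $(e,n)$.

For $a\in\{-1,1\}$, let
$$f_a(x,y)=\big(x+1/P,\ y+a\tau\beta(x)\big).$$
Take initial density $1+\tau g_0(x)\cos2\pi y$ and reward $\frac12+\frac\tau2g_1(x)\cos2\pi y$.

The maps are within $O(1/P)$ of the identity in $C^3$. Their compositions of length at most $H$ are $O(1)$-Lipschitz, and the reward is $O(\tau P)$-Lipschitz. This proves the first claim. The third follows by using the eigendirections of the cat map as the splitting.

A plan is a sequence $a_0,\dots,a_n$. A point in the support of $g_0$ that starts in $(e,0)$, where $e=\{u,v\}$, reaches $(e,n)$ at time $n$. By then its $y$-coordinate has shifted by $\tau(a_u+a_v)$. Integrating over $y$ shows that the plan has value
$$\frac H2+\frac{\tau^2}{4P}\Big(\int\omega_0\Big)\sum_{\{u,v\}\in E}\cos\big(2\pi\tau(a_u+a_v)\big).$$
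Each uncut edge lowers this by the same amount $\Theta(P^{-17})$. For $\epsilon$ equal to half that amount, every $\epsilon$-optimal plan gives a maximum cut. Since $P\le H^3$, the second claim follows. ∎

These results have three consequences for the covering-number approach. First, a polynomial-size partition with nearly constant α-functions, which Lipschitz continuity provides in Theorem 3, does not by itself make planning tractable. Second, planning can be tractable when α-functions oscillate at exponentially small scales. Third, under Definition 1 a cover at one fixed radius controls every accuracy, and the planner never has to construct it.

We close with the limits of the assumptions. The degree $c$ is typically very large, because $k$ counts the cells of an infinite-dimensional ball, and we prove no matching lower bound on it. Lemma 2 uses time independence of the model, and the running time uses finiteness of $A$ and $Z$. Lemmas 3 and 4 need uniform expansion or uniform cones. Nonuniformly hyperbolic systems remain open.
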